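# The Price of Pairwise Balance in Multi-Operator Bandwidth Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandwidth sharing framework of George and Joseph, every pair of operators must exchange nearly equal amounts of bandwidth in the long run. A clearing house would only ask each operator to return as much as it borrows overall. We determine how much Quality of Experience (QoE) exact pairwise balance can cost in comparison. Bandwidth is divisible, holdings may vary by operator and region, and an operator may lend and borrow simultaneously. Suppose that the operators' spectrum shares in any three regions overlap in total mass at least $\kappa$. We show that every clearing-house allocation in which no operator ever gives up more than a fraction $\kappa$ of a holding can be implemented online, unchanged, under pairwise balance. Consequently, for concave quality functions and without a hard delivery-rate constraint, pairwise balance retains at least a fraction $\kappa$ of the clearing house's QoE gain, for any number of operators and regions. This guarantee is tight for every $\kappa$. With equal holdings nothing is lost, even under delivery-rate constraints. In contrast, the entire gain can be lost when any two regions overlap in one half.

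## I. Introduction

Real-time video cannot wait for congestion to pass, so an operator with a busy cell benefits from borrowing a competitor's timeslots. George and Joseph [1] study such sharing across several regions. To make it acceptable without payments, they require *pairwise balance*: summed over regions and time, operator $i$ lends operator $j$ about as much as $j$ lends $i$.

For two operators, the case simulated in [1], this just says that each gives as much as it gets. For three or more it says more, because it forbids cycles in which 1 helps 2, 2 helps 3 and 3 helps 1. A clearing house would cancel such cycles. We ask: *how much of the gain from sharing is lost by keeping accounts in pairs?*

One might expect that all of it can be lost. Take three operators and three regions, numbered modulo 3, with three timeslots per operator in each region. In region $r$, operator $r$ is idle, operator $r+1$ needs six timeslots, and operator $r+2$ needs three. No two operators have matching needs. However, $r$ can lend two timeslots to $r+1$ and one to $r+2$, while $r+2$ lends one of its own to $r+1$. Every need is met, and over the three regions each operator lends each other operator exactly two timeslots. Here operator $r+2$ acts as a *relay*.

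Borrowed timeslots cannot be lent again, so an operator can relay only where it holds spectrum, and only up to its holding. When holdings vary by region, there may be no operator that can relay everywhere. Debt cycles may also be arbitrarily long, and they all compete for the same relays. We show that it nevertheless suffices to examine three regions at a time.

### A. Main Contributions

Let $\kappa$ be the overlap of the holdings, defined in Section III-B.

1. We give an online policy that makes any clearing-house allocation pairwise balanced without changing any client's service, provided that each operator always has the use of at least $1-\kappa$ times its holding in each region (Theorem 1). No statistical assumption on the traffic is needed.
2. For concave quality functions, and without a hard delivery-rate constraint, we show that pairwise balance retains a fraction $\kappa$ of the clearing-house gain. The guarantee holds for each client in each period (Theorem 2).
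3. We show that neither constant can be improved, for any value of $\kappa$, and that an overlap of one half between any two regions guarantees nothing (Theorem 3).

The equal holdings of [1] have $\kappa=1$. If all holdings are within a factor $\Lambda$ of each other, then $\kappa\ge 3/(2\Lambda+1)$.

### B. Organization of the paper

Section II reviews earlier work and Section III sets up the model. Section IV gives the policy and the theorems. Section V evaluates the guarantee for several kinds of holdings, and Section VI concludes. The theorems are proved in the Appendix.

## II. Related Work

**On bandwidth sharing between operators:** Dynamic sharing through Lyapunov optimization is studied in [3], and partial pooling in loss systems in [4]. The pairwise constraint considered here comes from [1] and its precursor [2]. Both compare their policies only with policies obeying the same constraint. The model of [2] prevents an operator from lending and borrowing in the same region and period. The model of [1] permits this, and our results depend on that freedom.

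**On bilateral and multilateral exchange:** Aperjis, Johari and Freedman [5] compare the two in peer-to-peer systems. They show that a bilateral equilibrium allocation is a multilateral one exactly when it is Pareto efficient. Ostroy and Starr [6] study how to execute a given allocation through pairwise trades of equal value, in a model where acquired goods can be traded again. Feldman [7] and Goldman and Starr [8] ask when an allocation that no pair of traders can improve is Pareto optimal. The conditions in [8] concern overlap of holdings, and are the closest precedent for ours. These results are qualitative. We obtain a sharp fraction of the gain when each unit can change hands only once, and we know of no earlier bound of this kind.

**On cycles of length two:** Whether conditions on two-cycles control all cycles is also studied in mechanism design, by topological methods [9], and for swap algorithms in optimal transport [10]. The qualitative role of triples is familiar from topology: if every three sets of a family intersect, every cycle in its nerve can be filled with triangles. Our task is to fill all cycles simultaneously within the available capacity.

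**On the techniques used:** Our policy uses the debt-weighted term of the policy in [1]. Its analysis follows Lyapunov drift [11] and Blackwell's approachability argument [12]. Routing through random intermediaries goes back to Valiant and Brebner [13]. We also use maximal coupling [14], and our zigzag arrangement of transfers is modelled on the classical factorization of a cycle into two involutions. The main new ingredient is the exact load bound of Lemma 3.

## III. System Model

We use the model of [1], with holdings allowed to vary. There are finite sets $\mathcal O$ of operators and $\mathcal R$ of regions, and periods $k=1,2,\dots$.

**Table I: Notation**

| Notation | Description |
|---|---|
| $T_r^i$ | Timeslots per period held by operator $i$ in region $r$ |
| $T_r,\ T^i,\ W$ | Total holdings in region $r$, of operator $i$, and overall |
| $\tau_{r,n}^i(k)$ | Timeslots given to client $n$ of operator $i$ in region $r$ |
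| $S_r^{j\to i}(k)$ | Timeslots of $j$ made available to $i$ in region $r$ |
| $y_r^i(k)$ | Total timeslots available to $i$ in region $r$ |
| $\sigma^{i\to j}(K)$ | Signed debt of $i$ to $j$ after $K$ periods |
| $D^i(K)$ | Net debt of $i$ after $K$ periods |

**Holdings:** Operator $i$ holds $T_r^i\ge0$ timeslots per period in region $r$. A timeslot stands for a divisible unit of orthogonal radio resource. We assume $T_r=\sum_iT_r^i>0$ and $T^i=\sum_rT_r^i>0$, and put $W=\sum_rT_r$. In [1], all $T_r^i$ are equal.

**Packet arrivals:** Each operator has finitely many clients in each region. Their packets arrive according to any process that is unaffected by the policy. This includes the Markov arrivals of [1]. A client without a packet receives no timeslots.

**Quality of Experience:** A client given $\tau\ge0$ timeslots perceives quality $Q_{r,n}^i(\tau)$, where $Q_{r,n}^i$ is real-valued, increasing and concave. The total QoE of a policy is

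$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\sum_{r,i,n}E\big[Q_{r,n}^i(\tau_{r,n}^i(k))\big].\tag{1}$$

### A. Bandwidth Sharing Model

In each period, a policy chooses nonnegative $\tau_{r,n}^i(k)$ and $S_r^{j\to i}(k)$, causally and possibly at random, subject to

$$\sum_iS_r^{j\to i}(k)=T_r^j,\qquad \sum_jS_r^{j\to i}(k)=y_r^i(k),\tag{2}$$

and $\sum_n\tau_{r,n}^i(k)\le y_r^i(k)$. Timeslots that $j$ does not lend are counted in $S_r^{j\to j}(k)$. We call $y$ the *allocation*. The debts are

$$\sigma^{i\to j}(K)=\sum_{k\le K}\sum_r\big(S_r^{j\to i}(k)-S_r^{i\to j}(k)\big),$$

$$D^i(K)=\sum_j\sigma^{i\to j}(K)=\sum_{k\le K}\sum_r\big(y_r^i(k)-T_r^i\big).$$

Note that $D$ depends only on the allocation.

A policy is *pairwise balanced* if $\sigma^{i\to j}(K)/K\to0$ in probability for all $i,j$. This is the strictest form of the sharing constraint in [1], and implies that constraint for every tolerance. A policy is *clearing-house balanced* if $D^i(K)/K\to0$ in probability for all $i$.

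Let $U_0\le U_{\rm pw}\le U_{\rm ch}$ be the suprema of (1) over policies without sharing, pairwise balanced policies, and clearing-house balanced policies. These suprema omit the timely delivery constraint of [1], which we discuss after each of Theorems 1 and 2.

### B. Overlap of the Holdings

Define

$$\kappa_{\mathcal R}=\min_{r,s,t\in\mathcal R}\ \sum_{i}\min\Big\{\frac{T_r^i}{T_r},\frac{T_s^i}{T_s},\frac{T_t^i}{T_t}\Big\},\qquad
\kappa_{\mathcal O}=\min_{h,i,j\in\mathcal O}\ \sum_{r}\min\Big\{\frac{T_r^h}{T^h},\frac{T_r^i}{T^i},\frac{T_r^j}{T^j}\Big\},$$

where the three indices need not be distinct. The first quantity compares the ownership of three regions. The second compares the geographical footprints of three operators. Either one suffices for our results, so we define the *overlap* as

$$\kappa=\max\{\kappa_{\mathcal R},\kappa_{\mathcal O}\}\in[0,1].$$

## IV. Online Pairwise Settlement Policy

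The policy below receives the allocation $y(k)$ at the start of period $k$. It decides only whose timeslots are used to provide it.

---

**Online Pairwise Settlement Policy**

In period $k$ and in each region $r$, choose $S_r(k)\ge0$ satisfying (2) to minimize

$$\sum_{i,j}\sigma^{i\to j}(k-1)\,S_r^{j\to i}(k).\tag{3}$$

Then update the debts, which start at zero.

---

This is one transportation problem per region. If the holdings and the allocation are integers, it has an integer optimal solution.

### A. Optimality

Write $\bar D(K)=\max_{k\le K}\sum_i|D^i(k)|$.

**Theorem 1.** *Let $y$ be any sequence of allocations with $\sum_iy_r^i(k)=T_r$ and*

$$y_r^i(k)\ge(1-\kappa)T_r^i\qquad\text{for all }r,i,k.\tag{4}$$

*Under the settlement policy, for all $i,j$ and all integers $1\le M\le K$,*

$$|\sigma^{i\to j}(K)|\le 2M\bar D(K)+\frac{2WK}{\sqrt M}.\tag{5}$$

*In particular, every clearing-house balanced policy satisfying (4) can be made pairwise balanced without changing any $\tau_{r,n}^i(k)$.*

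Since the clients' service is unchanged, this conversion also preserves their timely delivery rates. Policies that lend more deeply than (4) permits can be scaled back, which gives the next result.

**Theorem 2.** *Let $\tau^{\rm ch}$ be the service given by any clearing-house balanced policy, and $\tau^0$ that given by any policy without sharing. There is a pairwise balanced policy whose service $\tau$ satisfies, for each client with concave quality function $Q$ and in every period,*

$$Q(\tau(k))-Q(\tau^0(k))\ \ge\ \kappa\,\big[Q(\tau^{\rm ch}(k))-Q(\tau^0(k))\big].\tag{6}$$

*Consequently, for the optima without a delivery-rate constraint,*

$$U_{\rm pw}-U_0\ \ge\ \kappa\,(U_{\rm ch}-U_0).\tag{7}$$

In [1], a packet counts as delivered if its quality reaches a threshold. By (6), a packet delivered by both given policies is delivered by the new one. Each client's loss rate is therefore at most the sum of its two original loss rates. We do not claim that a prescribed delivery rate is preserved when (4) fails.

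**Theorem 3.** *The following hold for systems with three operators, three regions, linear quality functions and a packet for each client in every period.*

*(a) For every $\kappa\in(0,1]$, there is such a system with positive holdings and overlap $\kappa$ in which $U_{\rm ch}>U_0$ and (7) is an equality. In this system, the last assertion of Theorem 1 fails if $\kappa$ in (4) is replaced by any $\kappa'\in(\kappa,1]$.*

*(b) There is such a system in which $\sum_i\min\{T_r^i/T_r,\,T_s^i/T_s\}=1/2$ for all regions $r\ne s$, and yet $U_{\rm pw}=U_0<U_{\rm ch}$.*

Thus, among systems with overlap $\kappa$, the worst fraction of the gain retained is exactly $\kappa$. It is already attained with three operators, and larger systems are never worse.

## V. Performance Evaluation

We evaluate the guarantee analytically in four settings.

**Proportional holdings:** If $T_r^i=\alpha_r\beta_i$, then $\kappa=1$ and (4) always holds. This covers [1]. In that model, every clearing-house balanced policy that meets the timely delivery requirements can be converted into a policy that meets all the constraints of [1] and has the same QoE.

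**Nearly proportional holdings:** Suppose $\alpha_r\beta_i\le T_r^i\le\Lambda\alpha_r\beta_i$, with $\sum_i\beta_i=1$. Then

$$\kappa\ge\frac{3}{2\Lambda+1}.$$

To see this, fix three regions and partition the operators into three groups, according to the region in which their share is smallest. A group of $\beta$-mass $c$ has share at least $\phi(c)=c/(c+\Lambda(1-c))$ in every region. Since $\phi$ is convex, the three groups contribute at least $3\phi(1/3)=3/(2\Lambda+1)$.

For example, holdings within a factor of two retain at least 60% of the gain. The system used for Theorem 3(a) shows that no guarantee in terms of $\Lambda$ alone can exceed $3/(\Lambda+2)$.

**Incomplete coverage:** Suppose that at most $d$ operators are absent from each region, and that those present have equal holdings there. Any three regions have at least $|\mathcal O|-3d$ operators in common, each with share at least $1/|\mathcal O|$. Hence $\kappa\ge1-3d/|\mathcal O|$. This can be close to one even if every operator is absent somewhere.

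**Overlap between pairs of regions:** Suppose that the shares of any two regions overlap in mass at least $\omega$. Summing the inequality $\min\{a,b,c\}\ge\min\{a,b\}+\min\{a,c\}-a$ over operators gives $\kappa\ge2\omega-1$. Together with Theorem 3(b), this shows that $\omega$ guarantees a positive fraction of the gain if and only if $\omega>1/2$.

## VI. Conclusion

When operators can relay, the worst-case cost of keeping accounts in pairs is governed by the overlap of three regions at a time. Net lending of up to a fraction $\kappa$ of each holding needs no clearing house. For concave quality functions without a delivery-rate constraint, the same fraction of the gain is always retained, and in general no more.

Two questions remain open. One is the exact worst case in terms of $\Lambda$, which lies between $3/(2\Lambda+1)$ and $3/(\Lambda+2)$. The other is the cost of pairwise balance under hard delivery-rate constraints when $\kappa<1$.

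## Appendix

The core of the argument is a static statement about nonnegative tables, Lemma 4. Lemmas 1–3 build up to it. Lemma 5 applies it to a block of periods, and the three theorems then follow.

### A. Notation and simplifications

Lemmas 1–3 use the following setting. There is a finite set of *rows* $r$, with weights $w_r>0$ summing to one. Each row has probability vectors $p_r$ (holdings) and $x_r$ (demands) on $\mathcal O$. For some $\kappa>0$ and all rows $r,s,t$,

$$\sum_i\min\{p_r^i,p_s^i,p_t^i\}\ge\kappa.$$

Holdings and demands agree on average:

$$\sum_rw_rp_r^i=\sum_rw_rx_r^i=:\nu^i>0.$$

It is convenient to represent holdings by sets. Give $\Omega=\mathcal O\times[0,1]$ the product of counting and Lebesgue measure, written $|\cdot|$. The *point* $(i,\eta)$ belongs to operator $i$. Put

$$B_r=\{(i,\eta):\eta<p_r^i\}.$$

Then $|B_r|=1$ and $|B_r\cap B_s\cap B_t|\ge\kappa$. Define probability densities on $\Omega$ by

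$$\nu=\sum_rw_r\mathbf 1_{B_r},\qquad \xi_r(i,\eta)=\frac{x_r^i}{\nu^i}\,\nu(i,\eta).$$

A uniform point of $B_r$ belongs to an operator with law $p_r$. A point with density $\xi_r$ belongs to an operator with law $x_r$. Also, $\sum_rw_r\xi_r=\nu$. Statements about densities are understood almost everywhere.

A *job* is a triple $(\rho,u,v)$ consisting of a row, a lender point and a borrower point. A *couple* is a pair of jobs $(\rho,u,v)$ and $(\rho',u',v')$ drawn as follows.

- Draw $\rho$ and $\rho'$ independently with law $w$.
- Draw $u$ uniformly from $B_\rho$. If $u\in B_{\rho'}$, set $u'=u$. Otherwise draw $u'$ uniformly from $B_{\rho'}\setminus B_\rho$.
- Given the rows, draw $v$ and $v'$ with densities $\xi_\rho$ and $\xi_{\rho'}$, independently of each other and of the lenders.

Given the rows, $u'$ is uniform on $B_{\rho'}$. We call both jobs *merged* if $u=u'$. Either job is merged exactly when its own lender lies in $B_\rho\cap B_{\rho'}$.

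### B. Intermediate results

We first arrange jobs in two chains running in opposite directions. In each chain, the borrower of one job is the lender of the next.

**Lemma 1.** *There are random jobs $(\rho_l,u_l,v_l)$, $l\ge-1$, such that jobs $2m-1$ and $2m$ have the law of a couple for each $m\ge0$, and*

$$v_{2m}=u_{2m+2},\qquad v_{2m+1}=u_{2m-1}.\tag{8}$$

*Proof.* In a couple, $(u,v')$ has density $\sum_{r,s}w_rw_s\,\mathbf 1_{B_r}\otimes\xi_s=\nu\otimes\nu$. The same holds for $(v,u')$.

Draw jobs $-1$ and $0$ as a couple. Given the jobs up to $2m$, draw jobs $2m+1$ and $2m+2$ from the law of a couple conditioned on $(v,u')=(u_{2m-1},v_{2m})$. By induction, the conditioning value has law $\nu\otimes\nu$, which is the law of $(v,u')$. So the new pair again has the law of a couple. ∎

Next we choose a relay for every three consecutive jobs, changing it only when necessary.

**Lemma 2.** *There are sets $C_l$, $l\ge0$, determined by the rows, and random points $h_l$, with the following properties.*

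1. *$C_l\subseteq B_{\rho_{l-1}}\cap B_{\rho_l}\cap B_{\rho_{l+1}}$ and $|C_l|=\kappa$.*
2. *$C_{l-1}\cap C_{l+1}\subseteq C_l$ for $l\ge1$.*
3. *Given all the jobs, $h_l$ is uniform on $C_l$. For $|l-l'|=1$, we have $h_l\ne h_{l'}$ exactly when $h_l\notin C_{l'}$.*

*Proof.* Choose $C_0$ to satisfy property 1. The set $C_l\cap B_{\rho_{l+2}}$ has measure at most $\kappa$. It lies in $B_{\rho_l}\cap B_{\rho_{l+1}}\cap B_{\rho_{l+2}}$, which has measure at least $\kappa$. Enlarge it within this intersection, by a fixed rule, to a set $C_{l+1}$ of measure $\kappa$. Property 1 holds, and property 2 follows from

$$C_{l-1}\cap C_{l+1}\subseteq C_{l-1}\cap B_{\rho_{l+1}}\subseteq C_l.$$

Using fresh randomness, draw $h_0$ uniformly from $C_0$. Set $h_{l+1}=h_l$ if $h_l\in C_{l+1}$, and otherwise draw $h_{l+1}$ uniformly from $C_{l+1}\setminus C_l$. Since $|C_l\setminus C_{l+1}|=|C_{l+1}\setminus C_l|$, property 3 holds. ∎

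The next lemma routes all demands so that the transfers cancel in pairs. An operator's lending and its relaying together fit within $1/\kappa$ times its holding.

**Lemma 3.** *There are nonnegative matrices $F_r$ on $\mathcal O\times\mathcal O$ such that $\sum_rw_rF_r$ is symmetric and, for all $r$ and $j$,*

$$\sum_iF_r(j,i)-\sum_iF_r(i,j)=p_r^j-x_r^j,\qquad \sum_iF_r(j,i)\le\frac{p_r^j}{\kappa}.\tag{9}$$

*Proof.* Fix $N\ge1$. We give each job $l\in\{1,\dots,2N\}$ a directed path from its lender to its borrower. The *net flow* of these paths is their collection of edges after opposite edges are cancelled and loops are discarded.

**Step 1: initial paths.** Use the paths

$$u_l\to h_{l-1}\to h_l\to h_{l+1}\to v_l\qquad(l\text{ even}),$$

$$u_l\to h_{l+1}\to h_l\to h_{l-1}\to v_l\qquad(l\text{ odd}).$$

Jobs $l$ and $l+1$ traverse the edge between $h_l$ and $h_{l+1}$ in opposite directions. By (8), for even $l$ the last edge of job $l$ is opposite to the first edge of job $l+2$. For odd $l$, the first edge of job $l$ is opposite to the last edge of job $l+2$. Thus the net flow has at most six edges, three at each end of the sequence.

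**Step 2: merged jobs.** Delete the first of the three relays from the path of each merged job. For a merged couple $2m-1,2m$ with common lender $u$, this replaces

$$u\to h_{2m-1}\to h_{2m}\quad\text{and}\quad u\to h_{2m}\to h_{2m-1}$$

by $u\to h_{2m}$ and $u\to h_{2m-1}$. The net flow is unchanged.

In every path, also collapse consecutive equal relays into one. Each path now has a *first relay* and up to two *later relays*. A merged job has at most one later relay.

Fix a job $l$. Condition on its row being $r$ and on the other row of its couple being $s$, and put $I=B_r\cap B_s$. Let $f(u,z)$ be the joint density of its lender and first relay. Let $g(u,z)$ be the density of the expected number of pairs (lender, later relay). Both functions depend on $l,r,s$ and vanish outside $B_r\times B_r$. We claim that

$$f(u,z)+g(u,z)\le\frac1\kappa,\qquad f(u,z)=0\ \text{ for }z\notin I.\tag{10}$$

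To see this, condition further on all the jobs. Let $C,C',C''$ be the sets of Lemma 2 associated with the path, in the order visited before collapsing, with $C''$ absent for a merged job. By property 3, the first relay has density $\mathbf 1_C/\kappa$, and the later relays contribute $\mathbf 1_{C'\setminus C}/\kappa$ and $\mathbf 1_{C''\setminus C'}/\kappa$. These three sets are disjoint by property 2, and lie in $B_r$ by property 1. The index of $C$ is one of the two indices of the couple, so $C\subseteq I$. Given $r$ and $s$, the lender has density $\mathbf 1_{B_r}$. Averaging over the remaining variables proves (10).

**Step 3: shortcuts.** Call jobs $2m$ and $2m+1$ *neighbours*. Suppose that job $l$ is merged and has a later relay, and let $l'$ be its neighbour. The path of $l$ begins with

$$u_l\to h_l\to h_{l'}.$$

By (8) and the equality of the two lenders in a merged couple, $v_{l'}=u_l$. Hence the path of $l'$, whether merged or not, ends with

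$$h_{l'}\to h_l\to u_l.$$

A *shortcut for $l$* deletes this occurrence of $h_l$ from both paths. It preserves the net flow. The later relay of $l$ becomes its first relay. The neighbour keeps its first relay and loses a later relay.

For each $l,r,s$, define

$$e(u,z)=\mathbf 1_I(u)\,\min\big\{g(u,z),\ (f(z,u)-f(u,z))^+\big\}.$$

A merged job with lender $u$ and later relay $z$ *requests* a shortcut with probability $e(u,z)/g(u,z)$, using an independent coin. Since the job is merged exactly when $u\in I$, its requests have density $e$.

Carry out every request, except that when two neighbours both request a shortcut, carry out only that of the even job. In that case the odd job keeps its first relay and still loses its only later relay. Jobs $1$ and $2N$ have no neighbour with a path, so their shortcuts are applied to their own paths alone. Each such shortcut changes three edges. The net flow now has at most twelve edges.

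Let $f'$ and $g'$ be the densities corresponding to $f$ and $g$ after this step. A job's first relay changes only at its own request. A job that makes a request ends with no later relay, and no job gains a later relay. Therefore

$$f'\le f+e,\qquad g'\le g-e.$$

Put $\hat f(u,z)=\max\{f(u,z),f(z,u)\}$. This function is symmetric, and $f'\le f+e\le\hat f$. We also have $\hat f+g-e\le1/\kappa$, by the following two cases.

- If $f(z,u)\le f(u,z)$, the expression equals $f(u,z)+g(u,z)$, and (10) applies.
- Otherwise $f(z,u)>0$, so $u\in I$ by (10). The expression then equals $\max\{f(z,u),\,f(u,z)+g(u,z)\}$, and (10) applies again.

It follows that

$$\max\{f'(u,z),f'(z,u)\}+g'(u,z)\le\frac1\kappa.\tag{11}$$

**Step 4: cancellation within a row.** Still conditioning on $r$ and $s$, consider the expected edge-counting measure of the path of job $l$, a measure on $\Omega\times\Omega$. The first edge contributes the density $f'$. Subtract the symmetric density $\min\{f'(u,z),f'(z,u)\}$. The measure stays nonnegative and its antisymmetric part is unchanged.

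A point $z$ sends flow as the lender, as the first relay or as a later relay. After the subtraction, its outflow density is

$$\int_{B_r}\Big[f'(z,u)-\min\{f'(u,z),f'(z,u)\}+f'(u,z)+g'(u,z)\Big]\,du.$$

The integrand is the left side of (11). Since $|B_r|=1$, the outflow density is at most $\mathbf 1_{B_r}(z)/\kappa$.

Now replace each point by its operator, and average over $s$ with weights $w_s$ and uniformly over $l=1,\dots,2N$. Call the resulting matrix $F_r^N$. The outflow bound gives the inequality in (9). The equality in (9) holds because each path starts at an operator with law $p_r$ and ends at one with law $x_r$. Since the net flow has at most twelve edges,

$$\Big|\sum_rw_r\big(F_r^N(j,i)-F_r^N(i,j)\big)\Big|\le\frac{12}{2N}.$$

The matrices $F_r^N$ are bounded uniformly in $N$. Any subsequential limit has the required properties. ∎

For a nonnegative table with positive row and column sums, define its *row overlap* and *column overlap* by the formulas for $\kappa_{\mathcal R}$ and $\kappa_{\mathcal O}$.

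**Lemma 4.** *Let $a=(a_r^i)$ be such a table, with row overlap or column overlap at least $\kappa\ge0$. Let $y$ have the same row and column sums as $a$, with $y\ge(1-\kappa)a$. Then there are nonnegative matrices $S_r$ such that*

$$\sum_iS_r(j,i)=a_r^j,\qquad\sum_jS_r(j,i)=y_r^i,\qquad\sum_rS_r\ \text{is symmetric}.$$

*Proof.* If $\kappa=0$, then $y=a$ and diagonal matrices suffice. So let $\kappa>0$, and scale the tables to have total mass one.

Suppose first that the row overlap is at least $\kappa$. Apply Lemma 3 with

$$w_r=\sum_ia_r^i,\qquad p_r=\frac{a_r}{w_r},\qquad x_r=\frac{y_r-(1-\kappa)a_r}{\kappa w_r}.$$

By (9), row $j$ of $\kappa w_rF_r$ sums to at most $a_r^j$. Add a nonnegative diagonal to make the sum exactly $a_r^j$, and call the result $S_r$. By (9) again, its column $i$ sums to

$$a_r^i-\kappa w_r(p_r^i-x_r^i)=y_r^i.$$

The added diagonals do not affect symmetry.

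Suppose instead that the column overlap is at least $\kappa$. Apply the case just proved to the transposed tables. This gives nonnegative matrices $G_i(r,s)$ with $\sum_sG_i(r,s)=a_r^i$ and $\sum_rG_i(r,s)=y_s^i$, such that $G=\sum_iG_i$ is symmetric. With $0/0=0$, set

$$S_r(j,i)=\sum_s\frac{G_j(r,s)\,G_i(s,r)}{G(r,s)}.$$

Summing over $i$ gives $a_r^j$, and summing over $j$ gives $y_r^i$. Interchanging $r$ and $s$ shows that $\sum_rS_r$ is symmetric. ∎

*Remark.* Lemma 4 also has a meaning in optimal transport. For a table $a$ of total mass one, draw cells $(r,j)$ and $(s,i)$ with probability $S_r(j,i)S_s(i,j)/\sum_tS_t(j,i)$. The two cells are exchangeable, each has law $a$, and $(r,i)$ has law $y$. Given any cost on cells, take $y=(1-\kappa)a+\kappa a^*$, where $a^*$ is a cheapest table with the same margins. Thus a single round of disjoint swaps of mass closes at least a fraction $\kappa$ of the optimality gap of $a$.

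We now return to the model of Section III.

**Lemma 5.** *Let $y$ be as in Theorem 1. Consider periods $k_0+1,\dots,k_0+L$, and put $\Delta=D(k_0+L)-D(k_0)$. There are nonnegative $\tilde S_r(k)$ satisfying (2) whose sum over these periods and all regions is within $\|\Delta\|_1$ of a symmetric matrix, in entrywise $\ell_1$ norm.*

*Proof.* Form a table with one row for each pair $(r,k)$ and entries $T_r^i$. Its row and column overlaps are $\kappa_{\mathcal R}$ and $\kappa_{\mathcal O}$. The table $y$ has the same row sums, and its column sums are larger by $\Delta$, where $\sum_i\Delta^i=0$.

For each $i$ with $\Delta^i>0$, remove a total of $\Delta^i$ from the excesses $(y_r^i(k)-T_r^i)^+$. In each row, give the removed mass to the operators $j$ with $\Delta^j<0$, in proportion to $|\Delta^j|$. This moves total mass $\|\Delta\|_1/2$, preserves (4) and the row sums, and corrects the column sums.

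Apply Lemma 4 to the corrected table. Then restore the allocation $y$ by redirecting the same total mass of timeslots between recipients, keeping their owners fixed. This changes the sum of the matrices by at most $\|\Delta\|_1$. ∎

### C. Proof of Theorem 1

Write

$$Z(k)^2=\sum_{i<j}\sigma^{i\to j}(k)^2,\qquad\langle\sigma,S\rangle=\sum_{r,i,j}\sigma^{i\to j}S_r^{j\to i}.$$

In one period, the vector $(\sigma^{i\to j})_{i<j}$ changes by at most $W$ in $\ell_1$ norm. Since $\sigma$ is antisymmetric,

$$Z(k)^2\le Z(k-1)^2+2\langle\sigma(k-1),S(k)\rangle+W^2.\tag{12}$$

Take a block $k_0+1,\dots,k_0+L$ within the first $K$ periods, and let $\tilde S$ be given by Lemma 5. The policy minimizes (3), so for each $k$ in the block,

$$\langle\sigma(k-1),S(k)\rangle\le\langle\sigma(k-1),\tilde S(k)\rangle\le\langle\sigma(k_0),\tilde S(k)\rangle+(k-1-k_0)W^2.$$

An antisymmetric matrix is orthogonal to every symmetric one. Hence Lemma 5 gives

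$$\sum_k\langle\sigma(k_0),\tilde S(k)\rangle\le Z(k_0)\|\Delta\|_1\le2Z(k_0)\bar D(K).$$

Summing (12) over the block, we obtain

$$Z(k_0+L)^2\le\big(Z(k_0)+2\bar D(K)\big)^2+W^2L^2.$$

Split the first $K$ periods into $M$ blocks, each of length at most $\lceil K/M\rceil\le2K/M$. By induction, after $m$ blocks,

$$Z\le2m\bar D(K)+\frac{2WK}{M}\sqrt m.$$

Taking $m=M$ proves (5).

Finally, suppose that the allocation comes from a clearing-house balanced policy. We simulate that policy, keep its $\tau$ and $y$, and use the settlement policy for $S$. Since $\|D(k)\|_1$ changes by at most $2W$ per period, for every positive integer $J$,

$$\bar D(K)\le\max_{1\le c\le J}\|D(\lfloor cK/J\rfloor)\|_1+2W(K/J+1).$$

It follows that $\bar D(K)/K\to0$ in probability. Divide (5) by $K$, let $K\to\infty$, and then let $M\to\infty$. This proves pairwise balance. ∎

### D. Proof of Theorem 2

Simulate both given policies on the observed arrivals, and let $y^{\rm ch}$ be the allocation of the first. Use

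$$\tau=(1-\kappa)\tau^0+\kappa\tau^{\rm ch},\qquad y_r^i(k)=(1-\kappa)T_r^i+\kappa\,y_r^{{\rm ch},i}(k).$$

The service $\tau$ fits within $y$, and $y$ satisfies (4). The net debts of $y$ are $\kappa$ times those of $y^{\rm ch}$. By Theorem 1, the settlement policy implements $y$ with pairwise balance.

Concavity gives (6). Summing (6) shows that the value (1) of the new policy is at least $1-\kappa$ times that of the policy without sharing plus $\kappa$ times that of the clearing-house policy. Taking suprema over both policies gives (7). ∎

### E. Proof of Theorem 3

Number operators and regions modulo 3. Each operator has one client in each region, with a packet in every period and quality $c_r^i\tau$. In region $r$, use the following values.

| Operator $i$ | $r$ | $r+1$ | $r+2$ |
|---|---|---|---|
| Holding $T_r^i$ | $\lambda_0$ | $\lambda_1$ | $\lambda_2$ |
| Slope $c_r^i$ | $2$ | $3$ | $1$ |

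Let $y^{\rm ch}$ give all of region $r$ to operator $r+1$. This maximizes total quality and leaves all net debts at zero. Hence

$$U_{\rm ch}-U_0=3(\lambda_0+2\lambda_2).\tag{13}$$

Under any policy, the total quality in a period is at most

$$U_0+\sum_{r,j,i}(c_r^i-c_r^j)S_r^{j\to i}.$$

Let $\chi(j,i)$ equal $1$ if $i=j+1$, $-1$ if $i=j-1$, and $0$ if $i=j$. From the table, $c_r^i-c_r^j-\chi(j,i)$ equals $3$ for $(j,i)=(r+2,r+1)$, equals $-3$ for the reverse pair, and is zero otherwise. Since $S_r^{r+2\to r+1}\le\lambda_2$, the total quality in a period is at most

$$U_0+9\lambda_2+\sum_{r,j,i}\chi(j,i)S_r^{j\to i}.$$

Over $K$ periods, the last term sums to $\sum_j\sigma^{j+1\to j}(K)$. Under pairwise balance, its expectation is $o(K)$ by bounded convergence. Therefore

$$U_{\rm pw}-U_0\le9\lambda_2.\tag{14}$$

For (a), take $(\lambda_0,\lambda_1,\lambda_2)=(\Lambda,1,1)$ with $\Lambda=3/\kappa-2\ge1$. Both overlaps equal $3/(\Lambda+2)=\kappa$. By (13) and (14), the fraction of the gain retained is at most $\kappa$, and Theorem 2 gives equality. For $\kappa'\in(\kappa,1]$, the constant allocation $(1-\kappa')T+\kappa'y^{\rm ch}$ has zero net debts and satisfies (4) with $\kappa'$ in place of $\kappa$. When fully used, it yields the gain $9\kappa'/\kappa>9$. By (14), it has no pairwise balanced implementation.

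For (b), take $(\lambda_0,\lambda_1,\lambda_2)=(1,1,0)$. Any two distinct regions have exactly one holder in common, with share $1/2$ in each. By (13) and (14), $U_{\rm ch}-U_0=3$ and $U_{\rm pw}=U_0$. ∎
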